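# Mean Field Variational Bayes for the Scale of a Shrinkage Distribution: The Limits of Conjugate Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

SUMMARY

How accurate can mean field variational Bayes be made by a good choice of auxiliary variables? We study this question for the scale of a Horseshoe, Normal-Exponential-Gamma or Generalized Double Pareto random sample. We allow every exact conjugate representation that satisfies a local moment condition, keep the auxiliary variables in one mean field factor, and consider the variational optimum in large samples. Among Inverse-Gamma conjugate representations the usual normal scale mixture is optimal, which caps the coverage of 95% Horseshoe intervals at about 56%. Among representations with $d$ conjugate statistics, the smallest worst-case shortfall from nominal coverage lies between $e^{-C\sqrt d}$ and $Ce^{-c\sqrt d}$, for constants $c,C>0$. The lower bound permits any number of auxiliary variables. The upper bound needs only one per observation.

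Keywords: Completely monotone function; credible interval; data augmentation; Horseshoe distribution; missing information; sufficient statistic.

## 1 Introduction

Neville, Ormerod & Wand (2014) showed that the quality of mean field variational Bayes (MFVB) depends heavily on how a shrinkage distribution is represented by auxiliary variables. They treated the Horseshoe (Carvalho, Polson & Scott, 2010), Normal-Exponential-Gamma (NEG; Griffin & Brown, 2011) and Generalized Double Pareto (GDP; Armagan, Dunson & Lee, 2013) distributions. Their recommendation, called Model II, is the normal scale mixture with one auxiliary variable per observation. It did far better than the two-level Model III. Even so, its 95% credible intervals for the Horseshoe scale covered the truth in only 55–58% of their simulations.

We determine how much a further change of representation can gain in the same univariate models. The cost of a representation is the number $d$ of statistics that enter the update for the scale parameter. Model II has $d=2$. Its quality is governed by the *missing information*, which under a local moment condition determines the large-sample coverage and accuracy of the MFVB optimum. There are three findings.

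- Under that condition, no Inverse-Gamma conjugate representation improves on Model II.
- Every representation with $d$ statistics has missing information at least $e^{-C\sqrt d}$ at some value of the scale.
- A tilted version of Model II has missing information at most $Ce^{-c\sqrt d}$ at every value of the scale.

Thus order $\log^2(1/\varepsilon)$ statistics are necessary and sufficient to reduce the worst-case missing information to $\varepsilon$.

The link between missing information and narrow MFVB intervals is known (Wang & Titterington, 2005; Han & Yang, 2019). Those results take the representation as given. The idea of choosing a representation to reduce missing information is due to Meng & van Dyk (1997), who optimize over a working parameter, and Tan & Nott (2013) pursue a related idea for variational Bayes. For logistic likelihoods, Anceschi *et al.* (2024) discuss optimality among quadratic tangent bounds and gain accuracy by adding one statistic. Huggins, Adams & Broderick (2017) obtain finitely many statistics by approximating the likelihood, whereas our representations leave it unchanged. We know of no earlier lower bound over all conjugate representations of a given dimension, or of a construction matching one.

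Section 2 states the results and Section 3 discusses their scope. Appendix A collects background results, Appendix B contains the MFVB derivations, and Appendix C proves the three theorems.

## 2 Univariate Scale Models

The model is

$$x_i|\,\sigma\overset{\text{ind.}}{\sim}\sigma^{-1}p(x_i/\sigma),\quad 1\le i\le n,\qquad \sigma\sim\text{Half-Cauchy}(A),\tag{1}$$

where, with $\lambda>0$ fixed, $p$ is one of

$$p_{\rm HS}(x)\propto e^{x^2/2}E_1(x^2/2),\quad p_{\rm NEG}(x)\propto e^{x^2/4}D_{-2\lambda-1}(|x|),\quad p_{\rm GDP}(x)\propto(1+|x|/\lambda)^{-\lambda-1}.$$

Here $E_1$ is the exponential integral and $D_\nu$ is the parabolic cylinder function. Put

$$\theta\equiv\log\sigma,\qquad f(t)\equiv2e^tp(e^t),\qquad \ell\equiv\log f,\qquad I\equiv\int \ell'(t)^2f(t)\,dt.$$

Then $y=\log|x|$ has density $f(y-\theta)$, and $I$ is the Fisher information for $\theta$. The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on $p$, but never on $d$ or on the representation.

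### 2.1 Conjugate Representations

A *representation with $d$ statistics* is an identity

$$p(x|\theta)=\int\exp\{\boldsymbol T(x,z)^T\boldsymbol\phi(\theta)\}\,\nu_x(dz)\qquad\text{for all }x\ne0,\ \theta\in\mathbb R,\tag{2}$$

where $\boldsymbol\phi:\mathbb R\to\mathbb R^d$ is continuously differentiable, $\boldsymbol T$ is measurable and $\nu_x$ is a kernel of positive measures. The auxiliary variable $z$ may take values in any measurable space. Under (2), the complete data enter the full conditional of $\theta$ only through the $d$ numbers $\sum_i\boldsymbol T(x_i,z_i)$.

Let $u(z,\theta)\equiv\boldsymbol T(x,z)^T\boldsymbol\phi(\theta)-\log p(x|\theta)$ be the conditional log-density of $z$ given $x$. The *missing information* is

$$M(\theta)\equiv\int m(x,\theta)\,p(x|\theta)\,dx,\qquad\text{where}\quad m(x,\theta)\equiv\int(\partial_\theta u)^2e^{u}\,d\nu_x.$$

To connect $M$ with MFVB we need a moment condition. Put $\Lambda_x(\boldsymbol\eta)\equiv\log\int\exp(\boldsymbol T^T\boldsymbol\eta)\,d\nu_x$. Call (2) *regular* if each $\theta_0$ has a compact neighbourhood whose image under $\boldsymbol\phi$ has a convex hull $\mathcal C$ such that

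- each $\Lambda_x$ is finite on an open set containing $\mathcal C$, and
- $\sup_{\mathcal C}\|\nabla^2\Lambda_x\|$ is integrable with respect to $p(x|\theta_0)$.

As in Neville *et al.* (2014), we write the prior as $\sigma^2|a\sim\text{IG}(\frac12,a^{-1})$, $a\sim\text{IG}(\frac12,A^{-2})$, and impose the product restriction

$$p(\theta,a,\boldsymbol z|\boldsymbol x)\approx q(\theta)\,q(a,\boldsymbol z).\tag{3}$$

Let $q^*(\theta)$ come from any product whose Kullback-Leibler divergence from the posterior is within $o_P(1)$ of the infimum. Its *accuracy* is one minus its total variation (TV) distance from $p(\theta|\boldsymbol x)$.

**Proposition 1.** *Fix a regular representation and a true value $\theta_0$, and put $I_c\equiv I+M(\theta_0)$. As $n\to\infty$, the coverage of the equal-tailed level $1-\alpha$ interval from $q^*$ tends to*

$$2\Phi\left\{\Phi^{-1}(1-\alpha/2)\sqrt{I/I_c}\right\}-1,\tag{4}$$

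*and the accuracy tends in probability to $1-\mathrm{TV}\{N(0,1/I),N(0,1/I_c)\}$.*

This is a variant of Theorem 1 of Han & Yang (2019). Our conditions differ from theirs, so Appendix B gives a proof.

### 2.2 Inverse-Gamma Representations

Conjugacy to the Inverse-Gamma family for $\sigma^r$ corresponds to $\boldsymbol\phi(\theta)=(\theta,e^{-r\theta})$. Model II, in which $x|\sigma,b\sim N(0,\sigma^2/b)$, has $r=2$. Each of the three densities is also a scale mixture of Laplace densities, which gives $r=1$. For NEG and GDP this follows from the integral formulas for $D_\nu$ and the Gamma function. For the Horseshoe it is Proposition 1 of Sagar & Bhadra (2022).

**Theorem 1.** *Let $r>0$. Every regular representation with $\boldsymbol\phi(\theta)=(\theta,e^{-r\theta})$ satisfies*

$$M(\theta)\ge r-I\qquad\text{for all }\theta.$$

*Model II attains equality for $r=2$, and the Laplace mixture attains it for $r=1$.*

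For GDP, $I=\lambda/(\lambda+2)$. For the Horseshoe, quadrature gives $I\approx0.309$, so Model II has limiting coverage of about 56% at nominal level 95%, and limiting accuracy of about 58%. Table 2 of Neville *et al.* (2014) reports 58% and 56.8%, respectively, at $n=1000$. Their figures are therefore essentially at the ceiling for $r=2$. The Laplace mixture raises the limiting coverage to about 72%.

### 2.3 Arbitrary Representations

The next result does not require regularity.

**Theorem 2.** *There is a constant $C$ such that, for every $d\ge1$, every representation with $d$ statistics and every interval $\mathcal J$ of length $C\sqrt d$,*

$$\sup_{\theta\in\mathcal J}M(\theta)\ge e^{-C\sqrt d}.$$

The proof forms a linear combination of $d+2$ translates of $\ell$ whose coefficients annihilate $\boldsymbol\phi$. Small missing information forces this combination to be small on a real interval. The complex poles of $\ell'$ limit how small it can be. For the Horseshoe and NEG distributions, these poles come from zeros of $E_1$ and $D_{-2\lambda-1}$.

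### 2.4 A Tilted Representation

Fix $\gamma\in(0,1)$ with $\int\cosh(\gamma t)f(t)\,dt<\infty$. Such a $\gamma$ exists by Result 1 in Appendix A. For an integer $K\ge1$ put $P\equiv\sqrt K$ and

$$S_K(t)\equiv\sum_{|k|\le K}s_ke^{2\pi ikt/P},\qquad s_k\equiv\frac1P\int_{-\infty}^\infty\frac{\ell'(t)\,e^{-2\pi ikt/P}}{1+e^{-\gamma P/2}\cosh(\gamma t)}\,dt.\tag{5}$$

**Theorem 3.** *There are constants $c_0,C_0,C>0$, depending only on $p$ and $\gamma$, such that the following holds for every $K\ge1$. Put*

$$\varepsilon_K\equiv C_0e^{-c_0\sqrt K},\qquad v_K(t)\equiv\int_0^t\{S_K(s)+\varepsilon_K\cosh(\gamma s)\}\,ds.$$

*Then there is a positive measure $\nu_K$ on $[0,\infty)$ for which*

$$p(x|\theta)=\frac{\exp\{v_K(\log|x|-\theta)\}}{2|x|}\int\exp\left(-\frac{b\,x^2}{2\sigma^2}\right)\nu_K(db).\tag{6}$$

*This is a regular representation with $2K+4$ statistics, and $M(\theta)\le C\varepsilon_K$ for all $\theta$.*

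We call (6) Model IV. The entries of $\boldsymbol\phi$ are

$$\theta,\quad e^{-2\theta},\quad e^{\gamma\theta},\quad e^{-\gamma\theta},\quad\cos(2\pi k\theta/P),\quad\sin(2\pi k\theta/P),\qquad1\le k\le K.$$

The trigonometric terms absorb nearly all of the log-likelihood. The small hyperbolic term makes the remaining factor an exact mixture with positive weights. Algorithm 1 gives the coordinate ascent scheme, in which $\nu_K$ is never computed.

---

Initialize: $\mu_{q(1/\sigma^2)}>0$.

Cycle:

1. $\mu_{q(1/a)}\leftarrow1/\{\mu_{q(1/\sigma^2)}+A^{-2}\}$.
2. For $i=1,\dots,n$: $\quad t_i\leftarrow\frac12\log\{\mu_{q(1/\sigma^2)}x_i^2\}$; $\quad\mu_{q(b_i)}\leftarrow e^{-2t_i}\{v_K'(t_i)-\ell'(t_i)\}$.
3. $q(\theta)\propto\exp\Big[-\theta+\sum_iv_K(\log|x_i|-\theta)-e^{-2\theta}\big\{\mu_{q(1/a)}+\frac12\sum_ix_i^2\mu_{q(b_i)}\big\}\Big]$.
4. $\mu_{q(1/\sigma^2)}\leftarrow\int e^{-2\theta}q(\theta)\,d\theta$.

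until $\mu_{q(1/\sigma^2)}$ stabilizes.

Algorithm 1: *MFVB for (1) under Model IV. Replacing $v_K(t)$ by $t$ recovers the Model II scheme.*

---

Step 2 needs the same special function evaluations as Model II, so the continued fraction routines of Neville *et al.* (2014) apply unchanged. The first sum in Step 3 is determined by $2K+3$ statistics, which are computed once. Step 4 is a univariate quadrature whose integrand costs $O(K)$ per evaluation, whatever the sample size.

### 2.5 Conclusion

Both the gap between $1-\alpha$ and (4), and one minus the limiting accuracy, are bounded above and below by constant multiples of $\min\{M(\theta_0),1\}$. A representation can always be padded with zero statistics. Hence Proposition 1, Theorem 2 and Theorem 3 with $K=\lfloor(d-4)/2\rfloor$ give our main conclusion.

**Corollary 1.** *Fix $\alpha\in(0,1)$. There are $c,C>0$, depending only on $p$ and $\alpha$, such that for all $d\ge6$,*

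$$e^{-C\sqrt d}\ \le\ \inf\ \sup_{\theta_0\in\mathbb R}\Big\{1-\alpha-\lim_{n\to\infty}\text{coverage}\Big\}\ \le\ Ce^{-c\sqrt d},$$

*where the infimum is over regular representations with $d$ statistics. The same bounds hold for one minus the limiting accuracy.*

## 3 Implications and Limitations

The undercoverage of Model II can be made arbitrarily small while keeping the exact likelihood, the product restriction and a single auxiliary variable per observation. No regular representation with finitely many statistics removes it at every scale. Since $M/(I+M)$ is the large-sample convergence rate of the associated EM algorithm (Dempster, Laird & Rubin, 1977), the theorems also bear on the speed of EM for these models.

The bounds match in the order of the exponent, but we have not determined its constant. Nor have we studied Model IV numerically for small $K$. The coverage statements concern the global optimum under (3), with $d$ fixed as $n\to\infty$. They do not cover finer factorizations such as Model III, or corrections applied after fitting (Giordano, Broderick & Jordan, 2018).

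In sparse signal regression the role of $x_i$ is played by an unobserved coefficient. The tilt in (6) would make its $q$-density non-normal, and we make no claim for that setting.

## Appendix A: Background

### A.1 Special function results

**Result 1.** *For each of the three densities:*

(a) *$ce^{-C|t|}\le f(t)\le Ce^{-c|t|}$ for real $t$.*

(b) *For some $B>\pi/4$, the function $\ell'$ is meromorphic on a neighbourhood of the strip $|\operatorname{Im}\zeta|\le B$ and is bounded on the strip outside a compact set. It has at least one pole in the strip, and only finitely many. They are simple and satisfy $\pi/4<|\operatorname{Im}\zeta|<B$.*

In particular, Cauchy's estimates show that every derivative of $\ell$ is bounded on $\mathbb R$.

*Proof.* For GDP, $\ell'(\zeta)=1-(\lambda+1)e^\zeta/(\lambda+e^\zeta)$. Take $B=2\pi$. The poles are $\log\lambda\pm i\pi$, and all the claims are immediate.

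In the other two cases $f(\zeta)\propto e^\zeta U(\kappa_1,\kappa_2,Z)$, where $Z=e^{2\zeta}/2$ and $U$ is Tricomi's confluent hypergeometric function. Here $(\kappa_1,\kappa_2)$ is $(1,1)$ for the Horseshoe and $(\lambda+\frac12,\frac12)$ for NEG. Thus $f$ is entire, and the poles of $\ell'=f'/f$ are simple and lie at the zeros of $f$.

*Behaviour at the ends.* As $Z\to\infty$, we have $U=Z^{-\kappa_1}\{1+O(1/Z)\}$ uniformly on closed subsectors of $|\arg Z|<3\pi/2$ (Olver *et al.*, 2010, (13.7.3)). As $\operatorname{Re}\zeta\to-\infty$ in a horizontal strip, $U=-2\zeta+O(1)$ for the Horseshoe, while $U$ tends to a positive constant for NEG. By Cauchy's estimates, uniformly on closed substrips of $|\operatorname{Im}\zeta|<3\pi/4$, $\ell'$ tends to $1$ at the left end and to $1-2\kappa_1<0$ at the right end. This gives (a), boundedness outside a compact set, and finiteness of the set of poles.

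*There is no zero with $|\operatorname{Im}\zeta|\le\pi/4$.* For the Horseshoe, $U=\int_0^\infty e^{-s}(s+Z)^{-1}ds$ has positive real part when $\operatorname{Re}Z\ge0$. For NEG, $W=D_{-2\lambda-1}$ solves $W''=(x^2/4+2\lambda+\frac12)W$. Suppose $W(x_0)=0$ with $|\arg x_0|\le\pi/4$. Multiplying by $\overline W$ and integrating along $x_0+[0,\infty)$ gives

$$\int\left\{|W'|^2+(x^2/4+2\lambda+\tfrac12)|W|^2\right\}dx=0.$$

This is impossible because $\operatorname{Re}x^2\ge0$ on that ray.

*There is a zero with $|\operatorname{Im}\zeta|<3\pi/4$.* Formulas (13.2.12), (13.7.2) and (13.7.3) of Olver *et al.* (2010) give, as $Z\to\infty$ with $|\arg Z-3\pi/2|\le\pi/4$,

$$Z^{\kappa_1}U=1+O(1/Z)+\kappa_3e^{\xi}\{1+O(1/Z)\},\qquad\xi\equiv Z+(2\kappa_1-\kappa_2)\log Z,$$

where $\kappa_3\ne0$. Apply Rouché's theorem in the variable $\xi$, on unit discs about the roots of $1+\kappa_3e^\xi$ with $\operatorname{Im}\xi\to-\infty$. This yields arbitrarily large zeros of $U$ with $\operatorname{Re}\xi$ bounded. Since $2\kappa_1-\kappa_2>0$, they eventually have $\operatorname{Re}Z<0$, and so $\arg Z<3\pi/2$.

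Finally, choose $B<3\pi/4$ above the height of one such zero and different from the height of every zero. ∎

### A.2 Tilted scale mixtures

**Result 2.** *Suppose a representation with auxiliary variable $b\ge0$ has the form*

$$f(t)=e^{v(t)}\int\exp(-b\,e^{rt}/r)\,\nu(db),\qquad t=\log|x|-\theta,$$

*with $v$ smooth, and put $w\equiv v'-\ell'$. Then*

$$E(b|x,\theta)=e^{-rt}w(t),\qquad m(x,\theta)=rw(t)-w'(t).\tag{7}$$

*It is regular if $rw-w'$ is bounded by a multiple of $\cosh(\gamma t)$.*

*Proof.* Logarithmic differentiation gives $w=E(be^{rt}|x,\theta)$. A second differentiation gives $w'=rw-\operatorname{Var}(be^{rt}|x,\theta)$, and this variance is $m$.

The only entry of $\boldsymbol T$ that depends on $b$ is $-b|x|^r/r$, which multiplies $e^{-r\theta}$. So $\Lambda_x$ is finite whenever the corresponding entry of $\boldsymbol\eta$ is positive. When that entry equals $e^{-r\theta}$, the only possibly non-zero entry of $\nabla^2\Lambda_x$ is $e^{2r\theta}m(x,\theta)/r^2$. Regularity follows from the choice of $\gamma$. ∎

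Obtaining $E(b|x,\theta)$ from a logarithmic derivative, without knowing $\nu$, is a standard device (Palmer *et al.*, 2006; Galy-Fajou, Wenzel & Opper, 2020).

## Appendix B: Mean Field Variational Bayes Derivations

### B.1 Algorithm 1

The full conditional of $a$ is $\text{IG}(1,\sigma^{-2}+A^{-2})$, which gives Step 1. By (6), the optimal $q(b_i)$ is the conditional law of $b_i$ given $x_i$, with $\sigma^{-2}$ replaced by $\mu_{q(1/\sigma^2)}$. Step 2 is therefore (7). The prior log-density of $\theta$ given $a$ is $-\theta-e^{-2\theta}/a+\text{const}$. Adding the complete-data log-likelihood and averaging over $(a,\boldsymbol b)$ gives Step 3.

### B.2 Proof of Proposition 1

We use the profile divergence of Han & Yang (2019) and pass to a limiting variational problem, in the spirit of Wang & Blei (2019).

*The profile divergence.* Let $\Pi_n$ be the posterior of $\theta$, and put $z_0\equiv a$. The $z_i$ are independent given $(\boldsymbol x,\theta)$. Minimizing over the second factor in (3) therefore leaves

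$$\mathcal F_n(q)=\mathrm{KL}(q\|\Pi_n)+\sum_{i=0}^n\Gamma_i(q),\qquad\Gamma_i(q)\equiv\inf_{q_i}\int\mathrm{KL}\{q_i\|p(z_i|\boldsymbol x,\theta)\}\,q(d\theta).$$

Each $\Gamma_i$ is non-negative and concave, being an infimum of non-negative linear functionals. For $i\ge1$ and $q$ supported near $\theta_0$, the infimum is attained at $q_i\propto\exp(\boldsymbol T^TE_q\boldsymbol\phi)\,\nu_{x_i}$, and

$$\Gamma_i(q)=E_q\Lambda_{x_i}(\boldsymbol\phi)-\Lambda_{x_i}(E_q\boldsymbol\phi).\tag{8}$$

*The local limit.* Write $M=M(\theta_0)$ and define

$$\widehat\theta\equiv\theta_0-\frac1{nI}\sum_{i=1}^n\ell'(\log|x_i|-\theta_0),\qquad h\equiv\sqrt n(\theta-\widehat\theta),\qquad\mathcal A\equiv\{|h|\le R\}.$$

We have a smooth location model with a positive continuous prior density, and the sample median of the $\log|x_i|$ provides uniformly consistent tests. By the Bernstein-von Mises theorem (van der Vaart, 1998, Theorem 10.1), the posterior of $h$ tends to $N(0,1/I)$ in TV, in probability. Since $\ell'''$ is bounded, Taylor expansion shows that its log-density also converges uniformly on $\mathcal A$.

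The following statements hold uniformly over $q$ supported on $\mathcal A$, for fixed $R$. First, on $\mathcal A$,

$$\boldsymbol\phi(\theta)-E_q\boldsymbol\phi=n^{-1/2}\{\boldsymbol\phi'(\theta_0)(h-E_qh)+o_P(1)\}.$$

By regularity and the uniform law of large numbers, $n^{-1}\sum_i\nabla^2\Lambda_{x_i}$ converges uniformly on $\mathcal C$ to its continuous expectation. Also $m=\boldsymbol\phi'^T\nabla^2\Lambda_x(\boldsymbol\phi)\boldsymbol\phi'$. Expanding (8) about $E_q\boldsymbol\phi$ thus gives

$$\sum_{i=1}^n\Gamma_i(q)=\tfrac12M\operatorname{Var}_q(h)+o_P(1).$$

The choice $q_0=p(a|\theta_0)$ shows that $\Gamma_0(q)=o_P(1)$. Hence

$$\mathcal F_n(q)=\mathcal F(q)+o_P(1),\qquad\mathcal F(q)\equiv\mathrm{KL}\{q\|N(0,1/I)\}+\tfrac12M\operatorname{Var}_q(h),\tag{9}$$

where $q$ is now viewed as a law for $h$. With $\mu\equiv E_qh$ and $\mathcal F_*\equiv\frac12\log(I_c/I)$, completing the square gives

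$$\mathcal F(q)=\mathcal F_*+\mathrm{KL}\{q\|N(M\mu/I_c,1/I_c)\}+\frac{IM\mu^2}{2I_c}.\tag{10}$$

*The optimum.* Insert $N(0,1/I_c)$, conditioned on $\mathcal A$, into (9) and let $R$ grow. This shows that $\mathcal F_n(q^*)\le\mathcal F_*+o_P(1)$. Let $\delta_R$ denote deterministic quantities that vanish as $R\to\infty$. From

$$\mathrm{KL}(q^*\|\Pi_n)\ge q^*(\mathcal A^c)\log\{1/\Pi_n(\mathcal A^c)\}-\log2$$

we get $q^*(\mathcal A^c)\le\delta_R+o_P(1)$. Let $q^*_{\mathcal A}$ be $q^*$ conditioned on $\mathcal A$. The chain rule for KL, together with concavity and non-negativity of the $\Gamma_i$, gives

$$\mathcal F_n(q^*)\ge q^*(\mathcal A)\{\mathcal F_n(q^*_{\mathcal A})+\log\Pi_n(\mathcal A)\}.$$

Therefore $\mathcal F(q^*_{\mathcal A})\le\mathcal F_*+\delta_R+o_P(1)$. Apply (10) and Pinsker's inequality, and let $R\to\infty$. It follows that the law of $h$ under $q^*$ tends to $N(0,1/I_c)$ in TV, in probability.

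This gives the limiting accuracy. The credible interval has endpoints $\widehat\theta\pm\{\Phi^{-1}(1-\alpha/2)+o_P(1)\}/\sqrt{nI_c}$, and $\sqrt n(\widehat\theta-\theta_0)$ converges in law to $N(0,1/I)$. This gives (4). ∎

## Appendix C: Proofs of the Theorems

### C.1 Proof of Theorem 1

Fix $x\ne0$ and write the exponent in (2) as $-T_1\theta-T_2e^{-r\theta}$. Each of the three densities has at most a logarithmic singularity at zero, so $p(x|\theta)=O(\theta e^{-\theta})$ as $\theta\to\infty$. Suppose that $\nu_x\{T_1\le1-\delta,\ |T_2|\le1/\delta\}>0$ for some $\delta>0$. Then (2) would bound $p(x|\theta)$ below by a positive multiple of $e^{-(1-\delta)\theta}$ for $\theta\ge0$, a contradiction. Hence $T_1\ge1$ almost everywhere.

Regularity lets us differentiate the logarithm of (2) twice in $\theta$. With $t=\log|x|-\theta$,

$$-\ell'(t)=-E(T_1|x,\theta)+re^{-r\theta}E(T_2|x,\theta),\qquad\ell''(t)=m(x,\theta)-r^2e^{-r\theta}E(T_2|x,\theta).$$

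Eliminating $T_2$ gives

$$m(x,\theta)=\ell''(t)-r\ell'(t)+rE(T_1|x,\theta)\ge\ell''(t)-r\ell'(t)+r.$$

Since $\int\ell'f=0$ and $\int\ell''f=-I$, we obtain $M\ge r-I$. The normal and Laplace mixtures have $T_1=1$ and so attain equality. They are regular by Result 2, with $v'=1$. ∎

### C.2 Proof of Theorem 2

By padding $\boldsymbol\phi$ with zeros and enlarging $C$, we may assume that $d$ exceeds any fixed constant.

#### C.2.1 Choice of a linear combination

The poles in Result 1 come in conjugate pairs. Let $\zeta_1,\dots,\zeta_J$, with $J\ge1$, be those in $\mathcal S\equiv\{0<\operatorname{Im}\zeta<B\}$. For large $d$ there is a $\Delta\in[d^{-1/2},2d^{-1/2}]$ with

$$|\zeta_1-\zeta_j-k\Delta|\ge\frac{\Delta}{4J}\qquad\text{for all }k\in\mathbb Z,\ (j,k)\ne(1,0).\tag{11}$$

This is automatic if $j=1$, or if $\zeta_1-\zeta_j$ is not real and $d$ is large. For each remaining $j$, it requires $(\zeta_1-\zeta_j)/\Delta$ to be at least $1/(4J)$ from the integers. The proportion of values $1/\Delta\in[\sqrt d/2,\sqrt d]$ that violate this tends to $1/(2J)$. So some value works for all $j$.

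Put $N\equiv d+2$, and let $\mathcal J$ be any interval of length $L\equiv6\sqrt d$. Choose $\theta_1,\dots,\theta_N\in\mathcal J$ with equal spacing $\Delta$. The $d+1$ equations

$$\sum_ke_k=0,\qquad\sum_ke_k\boldsymbol\phi(\theta_k)=\boldsymbol 0\tag{12}$$

have a real solution with $\max_k|e_k|=|e_{k_*}|=1$. Define

$$G(y)\equiv\sum_{k=1}^Ne_k\,\ell(y-\theta_k),\qquad\mathcal Y\equiv[\theta_{k_*},\theta_{k_*}+2].$$

#### C.2.2 Upper bound on $G$

Fix $y$, let $x=e^y$, and put $V(y)\equiv L\int_{\mathcal J}m(x,\theta)\,d\theta$. The functions $\rho_z(\theta)\equiv e^{u(z,\theta)/2}$ satisfy $\int\rho_z^2\,d\nu_x=1$ and $4\int(\rho_z')^2\,d\nu_x=m$. By the Cauchy-Schwarz inequality,

$$\int\sup_{\theta\in\mathcal J}|\rho_z(\theta)-\rho_z(\theta_1)|^2\,\nu_x(dz)\le\frac{V(y)}4=\frac{V(y)}4\int\rho_z(\theta_1)^2\,\nu_x(dz).$$

If $V(y)\le1$, there is consequently a $z$ with

$$\sup_{\theta\in\mathcal J}\left|\frac{\rho_z(\theta)}{\rho_z(\theta_1)}-1\right|\le\tfrac12\sqrt{V(y)}\le\tfrac12.$$

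For this $z$ we have $|u(z,\theta_k)-u(z,\theta_1)|\le2\sqrt{V(y)}$ for all $k$. Since $\log p(x|\theta)=\ell(y-\theta)-y-\log2$, (12) gives

$$G(y)=-\sum_ke_k\{u(z,\theta_k)-u(z,\theta_1)\}.$$

Thus $|G(y)|\le2N\sqrt{V(y)}$. If $V(y)>1$, we instead use $|G(y)|\le NL\sup_{\mathbb R}|\ell'|$, which follows from $\sum_ke_k=0$. In both cases $G(y)^2\le CN^2L^2V(y)$.

For $y\in\mathcal Y$ and $\theta\in\mathcal J$, Result 1(a) gives $f(y-\theta)\ge e^{-C\sqrt d}$. Also $M(\theta)\ge\frac12\int m(e^y,\theta)f(y-\theta)\,dy$. Therefore

$$\int_{\mathcal Y}G(y)^2\,dy\le e^{C\sqrt d}\,\sup_{\theta\in\mathcal J}M(\theta).\tag{13}$$

#### C.2.3 Lower bound on $G$

Put $\beta\equiv\pi/(2B)$. For $\omega\in\mathcal S$, the Blaschke factor

$$\mathcal B_\omega(\zeta)\equiv\frac{\sinh\beta(\zeta-\omega)}{\sinh\beta(\zeta-\overline\omega)}$$

is analytic and bounded on $\overline{\mathcal S}$, has modulus one on the boundary, and has a simple zero at $\omega$ with $|\mathcal B_\omega'(\omega)|\ge\beta$. Hence

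$$H(\zeta)\equiv G'(\zeta)\prod_{j=1}^J\prod_{k=1}^N\mathcal B_{\zeta_j+\theta_k}(\zeta)$$

is analytic and bounded on $\overline{\mathcal S}$. On the boundary, $|H|=|G'|\le CN$.

Let $\zeta_*\equiv\zeta_1+\theta_{k_*}$. By (11), only the $k_*$th term of $G'$ has a pole at $\zeta_*$. Since $|e_{k_*}|=1$,

$$|H(\zeta_*)|\ge c\prod_{(j,k)\ne(1,k_*)}|\mathcal B_{\zeta_j+\theta_k}(\zeta_*)|.$$

Write $\zeta_*-\zeta_j-\theta_k=s+i\tau$, so that $|\beta\tau|<\pi/2$. The identity $|\sinh(s+i\tau)|^2=\sinh^2s+\sin^2\tau$ gives

$$-\log|\mathcal B_{\zeta_j+\theta_k}(\zeta_*)|\le\tfrac12\log\left\{1+\frac1{\sinh^2(\beta s)+\sin^2(\beta\tau)}\right\}.$$

The right side is at most $C\log d$ by (11). It is also at most $\log\coth(\beta|s|)$. For each $j$, at most two values of $k$ have $|s|<\Delta$, and for these we use the first bound. The other values contribute at most

$$2\sum_{l\ge1}\log\coth(\beta l\Delta)\le\frac2\Delta\int_0^\infty\log\coth(\beta s)\,ds\le C\sqrt d.$$

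It follows that $|H(\zeta_*)|\ge e^{-C\sqrt d}$.

Let $\varpi\in(0,1)$ be the harmonic measure in $\mathcal S$ of the segment $\mathcal E\equiv[\theta_{k_*},\theta_{k_*}+1]$, seen from $\zeta_*$. By translation invariance it depends only on $\zeta_1$ and $B$. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$|H(\zeta_*)|\le\Big(\sup_{\mathcal E}|G'|\Big)^{\varpi}(CN)^{1-\varpi}.$$

So $\delta\equiv|G'(y_0)|\ge e^{-C\sqrt d}$ for some $y_0\in\mathcal E$. Since $|G''|\le CN$ on $\mathbb R$, the derivative $G'$ keeps its sign and has modulus at least $\delta/2$ on $[y_0,y_0+l_0]\subset\mathcal Y$, where $l_0\equiv\min\{1,\delta/(2CN)\}$. Hence

$$\int_{\mathcal Y}G(y)^2\,dy\ge\frac{\delta^2l_0^3}{48}\ge e^{-C\sqrt d}.$$

Comparison with (13) proves the theorem. ∎

### C.3 Proof of Theorem 3

By Result 1, we can choose $\pi/4<B_1<B_2<\pi/2$ such that $\ell'$ is analytic and bounded on $|\operatorname{Im}\zeta|\le B_2$. Write $s=\operatorname{Re}\zeta$.

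#### C.3.1 Trigonometric approximation

We claim that there are $c_0,C>0$ such that, with $\delta_K\equiv Ce^{-c_0\sqrt K}$,

$$|S_K(\zeta)-\ell'(\zeta)|\le\delta_K\cosh(\gamma s)\qquad\text{for }|\operatorname{Im}\zeta|\le B_1.\tag{14}$$

The argument balances window length against resolution, as in sinc approximation (Stenger, 1993).

Let $\chi(\zeta)\equiv1/\{1+e^{-\gamma P/2}\cosh(\gamma\zeta)\}$. On $|\operatorname{Im}\zeta|\le B_2$ we have $\operatorname{Re}\cosh(\gamma\zeta)\ge\cos(\gamma B_2)\cosh(\gamma s)>0$, so

$$|\chi|\le\min\{1,Ce^{\gamma P/2-\gamma|s|}\},\qquad|1-\chi|\le e^{-\gamma P/2}\cosh(\gamma s).$$

The function $F(\zeta)\equiv\sum_{k\in\mathbb Z}(\chi\ell')(\zeta+kP)$ is analytic on this strip and has period $P$. Since $|s+kP|\ge|k|P-|s|$ and $P\ge1$, the terms with $k\ne0$ total at most $Ce^{-\gamma P/2}e^{\gamma|s|}$ in modulus. Thus

$$|F(\zeta)-\ell'(\zeta)|\le Ce^{-\gamma P/2}\cosh(\gamma s).$$

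In particular $|F|\le C$ for $|s|\le P/2$, and so on the whole strip by periodicity.

The Fourier coefficients of $F$ are the $s_k$ in (5). Shifting the contour to $\operatorname{Im}\zeta=\pm B_2$ gives $|s_k|\le Ce^{-2\pi B_2|k|/P}$. Hence

$$|F(\zeta)-S_K(\zeta)|\le CPe^{-2\pi(B_2-B_1)K/P}\qquad\text{for }|\operatorname{Im}\zeta|\le B_1.$$

Since $P=\sqrt K$, the last two displays imply (14).

#### C.3.2 Positivity of the mixing measure

Put $X=e^{2\zeta}$ and $R(X)\equiv\{S_K(\zeta)-\ell'(\zeta)\}/X$. This function is real for $X>0$ and analytic on the sector $|\arg X|\le2B_1$, where $2B_1>\pi/2$. By (14),

$$|R(X)|\le\delta_K\left(|X|^{\gamma/2-1}+|X|^{-\gamma/2-1}\right).$$

Let $\mathcal L_\rho$ be the contour that comes in along $\arg X=-2B_1$, follows $|X|=\rho$ anticlockwise, and leaves along $\arg X=2B_1$. For $\tau>0$ define

$$g(\tau)\equiv\frac1{2\pi i}\int_{\mathcal L_\rho}e^{\tau X}R(X)\,dX.$$

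The integral converges because the rays lie in the left half-plane. It is real by symmetry and independent of $\rho$ by Cauchy's theorem. Taking $\rho=1/\tau$ and rescaling gives

$$|g(\tau)|\le C\delta_K(\tau^{-\gamma/2}+\tau^{\gamma/2}).\tag{15}$$

For $X_0>0$, take $\rho<X_0$. Fubini's theorem, followed by closing the contour to the right, gives

$$\int_0^\infty e^{-\tau X_0}g(\tau)\,d\tau=\frac1{2\pi i}\int_{\mathcal L_\rho}\frac{R(X)}{X_0-X}\,dX=R(X_0).$$

Now let $w\equiv v_K'-\ell'$. For real $t$ and $X=e^{2t}$, we have $w(t)/X=R(X)+\frac12\varepsilon_K(X^{\gamma/2-1}+X^{-\gamma/2-1})$. Therefore

$$\frac{w(t)}X=\int_0^\infty e^{-\tau X}\left[g(\tau)+\frac{\varepsilon_K}2\left\{\frac{\tau^{-\gamma/2}}{\Gamma(1-\gamma/2)}+\frac{\tau^{\gamma/2}}{\Gamma(1+\gamma/2)}\right\}\right]d\tau.$$

By (15), the bracket is positive when $\varepsilon_K$ is a large enough constant multiple of $\delta_K$. This fixes $C_0$, and makes $w(t)/X$ completely monotone in $X$.

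The positive function $\Psi(X)\equiv\exp\{\ell(t)-v_K(t)\}$ satisfies $-\Psi'=\{w(t)/(2X)\}\Psi$. Leibniz's rule and induction give $(-1)^j\Psi^{(j)}\ge0$ for all $j$. By Bernstein's theorem, $\Psi(X)=\int e^{-bX/2}\,\nu_K(db)$ for a positive measure $\nu_K$. This is (6).

#### C.3.3 Missing information

As a function of $\theta$, $v_K(\log|x|-\theta)-bx^2e^{-2\theta}/2$ is a constant plus a linear combination of the $2K+4$ functions listed after Theorem 3. So (6) has the form (2).

By (14) and Cauchy's estimate, $|w(t)|+|w'(t)|\le C\varepsilon_K\cosh(\gamma t)$ on $\mathbb R$. Result 2 now gives regularity and

$$M(\theta)=\int\{2w(t)-w'(t)\}f(t)\,dt\le C\varepsilon_K\int\cosh(\gamma t)f(t)\,dt.$$

The last integral is finite by the choice of $\gamma$. ∎
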